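\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rind}{\mathcal{R}^{\mathbf{1}}}
\newcommand{\SAR}{\mathrm{SAR}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Dynamic Regret Bounds\\ under Indicator Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
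\maketitle

\begin{abstract}
We consider online convex optimization in which every change of decision carries a fixed price. Mhaisen and Iosifidis proved that a single algorithm keeps expected dynamic regret plus switching cost within $\tilde\bigo(\min\{\sqrt{T(S_T+1)},\,T^{2/3}(P_T+1)^{1/3}\})$, where the comparator's switch count $S_T$ and path length $P_T$ are unknown. Their proof combines restarted perturbed leaders through the strongly adaptive expert algorithm of Daniely and Mansour, whose analysis it imports. We give an elementary, self-contained proof in about two pages. It runs one multiplicative update on pairs consisting of an action and a learning rate, and adds to each loss a surcharge proportional to the rate. In every round, the expected surcharge covers the expected switching cost. The argument also gives $\tilde\bigo(\sqrt L)$ regret on all intervals of length $L$, needs no smoothness, and reproves the Daniely--Mansour theorem as a special case.
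\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO), a learner commits to a point $\vec x_t\in\X$ in each round $t\in[T]$, is then shown a convex function $f_t$, and pays $f_t(\vec x_t)$. With an \emph{indicator switching cost}, it also pays $\lambda_t$ whenever $\vec x_t\ne\vec x_{t-1}$. \emph{Dynamic regret} measures the total against the loss of a moving comparator $\vec u_1,\dots,\vec u_T$.

Mhaisen and Iosifidis~\cite{MI26} obtained the first guarantees for this problem. They analyze the densities and the dynamic regret of a perturbed, barrier-regularized leader, restart it at all dyadic scales, and join the scales by a geometric cover. To choose among the scales without switching too often, they invoke a theorem of Daniely and Mansour~\cite{DM19}. That theorem has its own hierarchy: Fixed-Share learners are merged recursively by a two-expert combiner whose gate solves a differential equation. One could shorten the outer argument by applying~\cite{DM19} to a net of $\X$, but the hard step would remain inside the citation.

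That step is hard because the switches cannot be bounded separately from the regret. A learner that does well on every interval can be forced to switch far more than $\sqrt T$ times~\cite[Sec.~3]{DM19}, so its gains must pay for its movement. This raises the question: \emph{can an ordinary multiplicative update be made to pay for its own switches?} We show that one extra term in the loss suffices.

\subsection{Contributions}
Throughout, the horizon $T\ge2$ is known, logarithms are natural unless indicated, and the losses are fixed in advance, as in~\cite{MI26}. We use the assumptions of that paper without differentiability or smoothness.

\begin{assumption}\label{as:domain}
The domain $\X\subset\mathbb R^d$ is nonempty, bounded and convex.
\end{assumption}
\begin{assumption}\label{as:loss}
Every $f_t:\X\to[0,M_f]$ is convex and $G$-Lipschitz, and $M_f>0$ is known.
\end{assumption}
\begin{assumption}\label{as:switch}
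The learner knows a constant $\lambda$ with $0<\lambda_t\le\lambda$ for all $t$.
\end{assumption}

For $\vec u_1,\dots,\vec u_T\in\X$, the regret and the two measures of comparator movement are
\begin{gather*}
\Rind_T\doteq\sum_{t=1}^T\bigl(f_t(\vec x_t)-f_t(\vec u_t)\bigr)+\sum_{t=2}^T\lambda_t\one\{\vec x_t\ne\vec x_{t-1}\},\\
S_T\doteq\sum_{t=2}^T\one\{\vec u_t\ne\vec u_{t-1}\},\qquad
P_T\doteq\sum_{t=2}^T\|\vec u_t-\vec u_{t-1}\|.
\end{gather*}
Our bounds are expressed through
\[
\Gamma\doteq4\sqrt{M_f(4M_f+3\lambda)(d+4)\log T}.
\]

\textbf{Strongly adaptive regret from one potential.}
We prove an interval regret bound with switching costs for any probability space of experts (Theorem~\ref{thm:experts}). Taking $\X$ itself as that space gives regret plus switching cost at most $\Gamma\sqrt L$ on every interval of length $L$ (Theorem~\ref{thm:sar}).

\textbf{The unified dynamic bound.}
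Cutting the horizon into intervals then yields the main result of~\cite{MI26} (Corollaries~\ref{cor:S} and~\ref{cor:P}). One algorithm, given neither $S_T$ nor $P_T$, satisfies for all comparator sequences
\begin{equation}\label{eq:main}
\begin{aligned}
\E[\Rind_T]&\le\min\Bigl\{\Gamma\sqrt{(S_T+1)T},\ \ \Gamma\sqrt T+2(\Gamma T)^{2/3}(GP_T)^{1/3}\Bigr\}\\
&=\tilde\bigo\Bigl(\min\bigl\{\sqrt{(S_T+1)T},\ T^{2/3}(P_T+1)^{1/3}\bigr\}\Bigr).
\end{aligned}
\end{equation}

\textbf{Scope.}
The algorithm behind~\eqref{eq:main} integrates over $\X$, and $\Gamma$ has a different form from the constants in~\cite{MI26}. Appendix~\ref{app:impl} therefore derives from Theorem~\ref{thm:experts} a variant that also matches their per-round computation and their explicit constants, up to universal factors. The proof of~\eqref{eq:main} does not use the appendix. We do not revisit their separate lower bounds for restarted leaders, or their question of whether $\tilde\bigo(\sqrt{T(1+P_T)})$ is attainable.

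\subsection{Overview of the approach}
\textbf{Paying for switches.}
A multiplicative update with learning rate $\eta$ changes a weight by an $\bigo(\eta)$ fraction. A learner that lazily samples a pair (action, rate) therefore switches with probability $\bigo(\E[\eta])$. This bound is \emph{linear} in the sampling distribution, so it can be moved into the loss as a surcharge of order $\lambda\eta$. What remains is a problem without switching costs.

\textbf{Competing on intervals.}
We arrange that the total weight stays below $2$ and that no weight falls below a small floor. Then no set of substantial prior mass can outperform the learner by much on any interval. On an interval of length $L$, we compare with pairs whose rate is about $L^{-1/2}$. Their surcharges total only about $\sqrt L$, however large the learner's own surcharges were.

\section{The surcharged Prod learner}\label{sec:prod}
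\textbf{Setup.}
Let $(\Z,\pi)$ be a probability space of experts, let $\ell_1,\dots,\ell_T:\Z\to[0,1]$ be a fixed sequence of measurable losses, and let $\kappa\ge0$ be the price of a switch. Put
\[
c\doteq4+3\kappa,\qquad \delta\doteq\frac1{cT},\qquad
\cE\doteq\bigl\{2^{-j}/c:\ j\in\{0,1,\dots\},\ 2^j\le\sqrt T\bigr\}.
\]
There are at most $T$ rates in $\cE$, and all lie in $[1/(c\sqrt T),\,1/c]$. In this section, integrals and densities refer to the product of $\pi$ and the uniform distribution on $\cE$.

\textbf{Lazy sampling.}
We use the standard maximal coupling of two densities $p,p'$. Given $\omega\sim p$, keep it with probability $\min\{1,p'(\omega)/p(\omega)\}$, and otherwise redraw from the density proportional to $(p'-p)_+$. The result has density $\min\{p,p'\}+(p'-p)_+=p'$. A redraw occurs with probability $\int(p-p')_+=\frac12\int|p-p'|\doteq\TV{p-p'}$.

\begin{algorithm}[h]
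\caption{Surcharged Prod}\label{alg:prod}
\begin{algorithmic}[1]
\State Set $w_1\equiv1$ on $\Z\times\cE$
\For{$t=1,2,\dots$}
\State Let $p_t$ be the density proportional to $\eta\,w_t(z,\eta)$
\State Draw $(z_t,\eta_t)\sim p_t$, lazily from $(z_{t-1},\eta_{t-1})$ if $t>1$; play $z_t$ and observe $\ell_t$
\State Set $g_t(z,\eta)\doteq\ell_t(z)+3\kappa\eta$ and $m_t\doteq\E_{p_t}[g_t]$ \Comment{surcharged loss and its mean}
\State Set $w_{t+1}\doteq w_t\cdot\bigl(1+\eta\,(m_t-g_t)\bigr)+\delta$
\EndFor
\end{algorithmic}
\end{algorithm}

The weights are deterministic, and $z_{T+1}$ is drawn only for the analysis. Since $0\le g_t\le2$ and $\eta\le1/4$, we have $|m_t-g_t|\le2$ and $|\eta(m_t-g_t)|\le1/2$. The definition of $m_t$ says exactly that $\int\eta w_t(m_t-g_t)=0$, so each update adds $\delta$ to the total weight. Hence, for all $t\le T+1$,
\begin{equation}\label{eq:mass}
w_t\ge\delta\qquad\text{and}\qquad1\le\int w_t\le2.
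\end{equation}

\textbf{Guarantees.}
We first check that $m_t$ covers the whole cost of round $t$.

\begin{lemma}[The surcharge pays for the switch]\label{lem:step}
For every $t\in[T]$,
\[
\E[\ell_t(z_t)]+\kappa\Pr(z_{t+1}\ne z_t)\le m_t.
\]
\end{lemma}
\begin{proof}
For nonzero vectors in any normed space, the triangle inequality gives
$\bigl\|\frac a{\|a\|}-\frac b{\|b\|}\bigr\|\le\frac{2\|a-b\|}{\|a\|}$.
Apply this in $L^1$ to $a=\eta w_t$ and $b=\eta w_{t+1}$:
\[
\Pr(z_{t+1}\ne z_t)\le\TV{p_{t+1}-p_t}
\le\frac{\int\eta\,|w_{t+1}-w_t|}{\int\eta w_t}
\le\frac{2\int\eta^2w_t+\delta/c}{\int\eta w_t}
\le3\,\E_{p_t}[\eta].
\]
The last step uses $\delta/c=1/(c^2T)\le\int\eta^2w_t$, which follows from $\eta\ge1/(c\sqrt T)$ and~\eqref{eq:mass}. Multiply by $\kappa$ and add $\E_{p_t}[\ell_t]$.
\end{proof}

It remains to bound sums of the $m_t$, and this follows from~\eqref{eq:mass}.

\begin{theorem}[Interval regret against a set of experts]\label{thm:experts}
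For every interval $I=[s,e]\subseteq[T]$ of length $L$ and every measurable $A\subseteq\Z$ with $\pi(A)>0$,
\[
\E\sum_{t\in I}\bigl(\ell_t(z_t)+\kappa\one\{z_{t+1}\ne z_t\}\bigr)
\le\sup_{z\in A}\sum_{t\in I}\ell_t(z)+3\sqrt{c\Lambda L},
\qquad\Lambda\doteq\log\frac{2T^3}{\pi(A)}.
\]
\end{theorem}
\begin{proof}
Let $\Delta\doteq\sum_{t\in I}m_t-\sup_{z\in A}\sum_{t\in I}\ell_t(z)$. By Lemma~\ref{lem:step}, it suffices to show $\Delta\le3\sqrt{c\Lambda L}$. If $L<c\Lambda$, this follows from $\Delta\le2L$. So let $L\ge c\Lambda$. Since $\Lambda\ge1$, we have $c\le T$ and hence $\delta\ge T^{-2}$. Moreover, $\eta^\star\doteq\sqrt{\Lambda/(cL)}$ lies in $[2/(c\sqrt T),\,1/c]$, so we may fix $\eta\in\cE$ with $\eta^\star/2\le\eta\le\eta^\star$.

Unroll the update from $w_s\ge\delta$, drop the additive terms, and use $1+y\ge\exp(y-y^2)$ for $|y|\le1/2$. For every $z\in A$,
\[
w_{e+1}(z,\eta)\ge\delta\exp\Bigl(\eta\sum_{t\in I}\bigl(m_t-\ell_t(z)-3\kappa\eta\bigr)-4\eta^2L\Bigr)
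\ge T^{-2}\exp\bigl(\eta\Delta-c\eta^2L\bigr).
\]
The set $A\times\{\eta\}$ has measure at least $\pi(A)/T$, while $\int w_{e+1}\le2$. Therefore $\eta\Delta-c\eta^2L\le\Lambda$, and
\[
\Delta\le\Lambda/\eta+c\eta L\le3\sqrt{c\Lambda L}.\qedhere
\]
\end{proof}

With $N$ experts, a uniform prior and $A$ a singleton, the bound is $\bigo(\sqrt{(1+\kappa)L\log(NT)})$ and a round takes $\bigo(N\log T)$ operations. This is Theorem~2.1 of~\cite{DM19}.

\section{Regret guarantees}\label{sec:regret}
We run Algorithm~\ref{alg:prod} with $\Z=\X$, $\ell_t=f_t/M_f$ and $\kappa=\lambda/M_f$, and play $\vec x_t=z_t$. The prior $\pi$ is uniform on $\X$, with volume measured in the affine hull of $\X$.

\subsection{Strongly adaptive regret and piecewise-constant comparators}
For an interval $I\subseteq[T]$ and a point $\vec u\in\X$, let
\[
\SAR_I(\vec u)\doteq\E\sum_{t\in I}\bigl(f_t(\vec x_t)-f_t(\vec u)+\lambda\one\{\vec x_{t+1}\ne\vec x_t\}\bigr).
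\]
This also charges the switch on leaving $I$. It is therefore at least the interval regret defined in~\cite{MI26}, and no boundary terms arise when we add intervals together.

\begin{theorem}[Strongly adaptive regret]\label{thm:sar}
For every interval $I\subseteq[T]$ of length $L$ and every $\vec u\in\X$, we have $\SAR_I(\vec u)\le\Gamma\sqrt L$.
\end{theorem}
\begin{proof}
The set $A\doteq(1-\frac1T)\vec u+\frac1T\X$ is contained in $\X$ and has $\pi(A)\ge T^{-d}$, so $\Lambda\le(d+4)\log T$. By convexity, $f_t\le f_t(\vec u)+M_f/T$ on $A$. Multiplying the bound of Theorem~\ref{thm:experts} by $M_f$ gives
\[
\SAR_I(\vec u)\le M_f+3\sqrt{M_f(4M_f+3\lambda)(d+4)L\log T}\le\Gamma\sqrt L.\qedhere
\]
\end{proof}

Now partition $[T]$ into at most $n$ intervals $I_i$, with first rounds $s_i$. Apply Theorem~\ref{thm:sar} on $I_i$ with $\vec u=\vec u_{s_i}$. Since $\sum_i\sqrt{|I_i|}\le\sqrt{nT}$ by Cauchy--Schwarz,
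\begin{equation}\label{eq:partition}
\E[\Rind_T]\le\Gamma\sqrt{nT}+\sum_i\sum_{t\in I_i}\bigl(f_t(\vec u_{s_i})-f_t(\vec u_t)\bigr).
\end{equation}
The algorithm never sees the partition, so we may choose it to suit the comparator.

\begin{corollary}[Dynamic regret in terms of $S_T$]\label{cor:S}
Against any comparator sequence, $\E[\Rind_T]\le\Gamma\sqrt{(S_T+1)T}$.
\end{corollary}
\begin{proof}
Use the $S_T+1$ maximal intervals on which $\vec u_t$ is constant. The double sum in~\eqref{eq:partition} vanishes.
\end{proof}

\subsection{Comparators of bounded path length}
For a drifting comparator we use intervals of nearly equal length. This is the only step in the proof of~\eqref{eq:main} that needs the Lipschitz condition.

\begin{corollary}[Dynamic regret in terms of $P_T$]\label{cor:P}
Against any comparator sequence, $\E[\Rind_T]\le\Gamma\sqrt T+2(\Gamma T)^{2/3}(GP_T)^{1/3}$.
\end{corollary}
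\begin{proof}
Given an integer $n\ge1$, use at most $n$ intervals of length at most $\lceil T/n\rceil$. In the double sum of~\eqref{eq:partition}, round $s_i$ contributes zero. There are at most $T/n$ other rounds in $I_i$, and each contributes at most $G$ times the path length inside $I_i$. Thus
\[
\E[\Rind_T]\le\Gamma\sqrt{nT}+GP_TT/n.
\]
Take $n=\lfloor a\rfloor+1$ with $a\doteq(GP_T\sqrt T/\Gamma)^{2/3}$. Using $\sqrt n\le1+\sqrt a$ in the first term and $n\ge a$ in the second gives the claim.
\end{proof}

Both corollaries concern the same algorithm, so~\eqref{eq:main} is proved.

\section{Related work}
The theorem is due to~\cite{MI26}, and its counterpart for finitely many experts to~\cite{DM19}. Our contribution is the proof, and specifically the use of a surcharge on the learning rate to remove the switching cost (Lemma~\ref{lem:step}). The other ingredients come from three lines of work.

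\textbf{Multiple learning rates.}
Prod was introduced in~\cite{CMS07}. Tilting the weights by their rates, so that total weight is conserved, is the mechanism of ML-Prod~\cite{GSE14} and of iProd and Squint~\cite{KE15}; a similar update drives the strongly adaptive learner of~\cite{DGS15}. Without the surcharge and the term $\delta$, the weights of Algorithm~\ref{alg:prod} are those of iProd. The term $\delta$ is a form of Fixed Share~\cite{HW98}. Loss corrections proportional to the rate appear in~\cite{CLW21}, where they cancel the stability term of mirror descent.

\textbf{Lazy OCO.}
Lazy sampling from multiplicative weights goes back to~\cite{GVW10} and was carried to convex domains in~\cite{AHM15}. Perturbed leaders with maximal coupling were developed in~\cite{SK23,AKST23}, and~\cite{AKST24} improved the bounds without assuming smoothness. These works treat a fixed comparator. The shrunken copy of $\X$ in Theorem~\ref{thm:sar} is the volume argument of~\cite{BK99}.

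\textbf{Adaptive regret with movement costs.}
The combiner of~\cite{DM19} builds on~\cite{KP11}, and~\cite{ZJYY22} uses the same predictor for norm-based costs. For those costs, Jacobsen et al.~\cite{JEQZ26} give another route to interval regret, through sleeping experts and a parameter-free regularized leader. Li and Zhang~\cite{LZ26} treat strongly convex losses by Fixed Share at a single rate, absorbing the movement by curvature and an enlarged movement penalty. Passing from interval regret to dynamic regret by partitioning time is standard~\cite{DGS15,ZYJZ18}.

\appendix
\section{Implementing the learner without integrals}\label{app:impl}
This appendix recovers the computational cost and the explicit constants of~\cite{MI26}. We borrow their idea of one restarted leader per dyadic scale, and apply Theorem~\ref{thm:experts} to this finite set of experts.

As in their setting, the losses are now twice differentiable, $\vec0\in\operatorname{int}\X$, and $R\doteq\sup_{\vec x\in\X}\|\vec x\|$. We are also given a barrier, that is, a twice differentiable convex $b:\operatorname{int}\X\to[0,\infty)$ that diverges at the boundary. Put
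\[
M\doteq M_f+\lambda,\qquad C\doteq1+\lambda+3GR+3\sqrt{\lambda dGR},\qquad\cH\doteq\{1,2,4,\dots\}\cap[T].
\]
In the notation of~\cite{MI26}, $C\le\frac32C_{\mathrm{base}}$, and $C$ does not involve their smoothness parameter.

\begin{theorem}[Finite implementation]\label{thm:finite}
There is an algorithm that, for all intervals $I\subseteq[T]$ and all comparators, satisfies
\begin{align}
\SAR_I(\vec u)&\le7\bigl(C+18M\sqrt{\log T}\bigr)\sqrt{|I|},\label{eq:fin-sar}\\
\E[\Rind_T]&\le\min_{H\in\cH}\Bigl(\frac{2CT}{\sqrt H}+GHP_T\Bigr)+18M\sqrt{T\log T}.\label{eq:fin-path}
\end{align}
In particular, \eqref{eq:main} holds with $7(C+18M\sqrt{\log T})$ in place of $\Gamma$. A round requires $\bigo(\log T)$ convex minimizations and closed-form density evaluations in expectation, and $\bigo(\log^2T)$ further arithmetic operations.
\end{theorem}

\subsection{A static learner}
We use the lazy perturbed leader of~\cite{SK23,AKST23}, with radially symmetric noise. Fix $H\in\cH$ and scale $b$ so that $b\le1$ on $(1-H^{-1/2})\X$. Let $\sigma\doteq G\sqrt H/R$ and $\mu\doteq\sqrt{\lambda GH/(dR)}$. Let $\vec\xi$ have density $\nu(\vec\xi)\propto\exp(-\|\vec\xi\|/\mu)$, so that $\E\|\vec\xi\|=d\mu$. Define
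\[
F_t\doteq b+\tfrac\sigma2\|\cdot\|^2+\sum_{\tau=1}^tf_\tau,\qquad
\tilde{\vec y}_{t+1}\doteq\argmin_{\vec x}\bigl\{F_t(\vec x)-\langle\vec\xi,\vec x\rangle\bigr\}.
\]
The learner draws $\vec y_t$ lazily from the law $\cQ_t$ of $\tilde{\vec y}_t$.

\begin{lemma}[Regret on one block]\label{lem:static}
For all $h\le H$ and $\vec u\in\X$,
\[
\E\Bigl[\sum_{t=1}^h\bigl(f_t(\vec y_t)-f_t(\vec u)\bigr)+\lambda\sum_{t=2}^h\one\{\vec y_t\ne\vec y_{t-1}\}\Bigr]+\lambda\le C\sqrt H.
\]
\end{lemma}
\begin{proof}
\emph{Switches.} By strong convexity and the barrier, $\nabla F_t$ is a bijection from $\operatorname{int}\X$ to $\mathbb R^d$, and $\nabla F_t(\tilde{\vec y}_{t+1})=\vec\xi$. Changing variables gives the density $\cQ_{t+1}=\nu(\nabla F_t)\det\nabla^2F_t$. Passing from $F_{t-1}$ to $F_t$ moves the gradient by at most $G$. It cannot decrease the determinant, because $\nabla^2f_t\succeq0$. Hence $\cQ_{t+1}\ge\exp(-G/\mu)\,\cQ_t$, and a switch has probability at most $\int(\cQ_t-\cQ_{t+1})_+\le G/\mu$.

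\emph{Losses.} Let $\vec v\doteq(1-H^{-1/2})\vec u$ and $\psi\doteq F_0-\langle\vec\xi,\cdot\rangle$. Induction on $h$ gives the be-the-leader inequality~\cite{KV05}, namely $\psi(\tilde{\vec y}_1)+\sum_{t\le h}f_t(\tilde{\vec y}_{t+1})\le\min\bigl(\psi+\sum_{t\le h}f_t\bigr)$. Thus
\[
\sum_{t\le h}\bigl(f_t(\tilde{\vec y}_{t+1})-f_t(\vec v)\bigr)\le\psi(\vec v)-\psi(\tilde{\vec y}_1)\le1+\tfrac\sigma2R^2+2R\|\vec\xi\|.
\]
Since $\nabla F_t(\tilde{\vec y}_t)-\nabla F_t(\tilde{\vec y}_{t+1})=\nabla f_t(\tilde{\vec y}_t)$, strong convexity gives $\|\tilde{\vec y}_t-\tilde{\vec y}_{t+1}\|\le G/\sigma$. Also $\|\vec v-\vec u\|\le R/\sqrt H$, and $\vec y_t$ has the law of $\tilde{\vec y}_t$. The expectation in the lemma is therefore at most
\[
1+\frac{\sigma R^2}2+2Rd\mu+\frac{G^2H}\sigma+GR\sqrt H+\frac{\lambda GH}\mu
=1+\Bigl(\tfrac52GR+3\sqrt{\lambda dGR}\Bigr)\sqrt H\le C\sqrt H-\lambda.\qedhere
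\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
For each $H\in\cH$, let $\vec y_t^{(H)}$ be the action of the static learner restarted every $H$ rounds. With independent randomness, run Algorithm~\ref{alg:prod} on $\Z=\cH$ with a uniform prior, $\kappa=\lambda/M$, and losses
\[
\ell_t(H)\doteq\frac1M\Bigl(f_t(\vec y_t^{(H)})+\lambda\one\{\vec y_{t+1}^{(H)}\ne\vec y_t^{(H)}\}\Bigr)\in[0,1].
\]
These are available once $f_t$ is revealed. Play $\vec x_t=\vec y_t^{(z_t)}$. The action changes only if the index changes or the selected learner moves, so
\[
f_t(\vec x_t)+\lambda\one\{\vec x_{t+1}\ne\vec x_t\}\le M\bigl(\ell_t(z_t)+\kappa\one\{z_{t+1}\ne z_t\}\bigr).
\]
Conditionally on the static learners' randomness, the sequence $(\ell_t)$ is fixed. Apply Theorem~\ref{thm:experts} with $A=\{H\}$, where $c\le7$ and $\Lambda\le5\log T$, and then average. For every $I$ and $H$,
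\begin{equation}\label{eq:follow}
\E\sum_{t\in I}\bigl(f_t(\vec x_t)+\lambda\one\{\vec x_{t+1}\ne\vec x_t\}\bigr)\le M\,\E\sum_{t\in I}\ell_t(H)+18M\sqrt{|I|\log T}.
\end{equation}

\emph{Intervals.} A dyadic interval $J=[(i-1)H+1,iH]\subseteq[T]$ is one block of learner $H$. So~\eqref{eq:follow} and Lemma~\ref{lem:static} give $\SAR_J(\vec u)\le(C+18M\sqrt{\log T})\sqrt{|J|}$, with the extra $\lambda$ in the lemma paying for the restart. Any $I$ is partitioned by its maximal dyadic subintervals. At most two of these share a length, since the middle one of three would have its parent inside $I$. The square roots of their lengths thus sum to at most $2\sqrt{|I|}/(1-2^{-1/2})\le7\sqrt{|I|}$. This proves~\eqref{eq:fin-sar}, and~\eqref{eq:main} follows as in Section~\ref{sec:regret}.

\emph{Path length.} Use~\eqref{eq:follow} with $I=[T]$. Learner $H$ has at most $2T/H$ blocks. On each, apply Lemma~\ref{lem:static} against the comparator's value in the first round of the block. Replacing these values by $\vec u_t$ costs at most $GHP_T$ in total, which proves~\eqref{eq:fin-path}.

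\emph{Computation.} Algorithm~\ref{alg:prod} maintains $|\cH||\cE|=\bigo(\log^2T)$ weights. A static learner redraws by rejection: it proposes $\vec y\sim\cQ_{t+1}$, at the cost of one minimization, and accepts with probability $(1-\cQ_t(\vec y)/\cQ_{t+1}(\vec y))_+$. The probability of needing a redraw and the acceptance probability of a proposal both equal $\TV{\cQ_{t+1}-\cQ_t}$. A restart takes a single draw. Each of the $|\cH|$ learners therefore performs at most one minimization per round in expectation.
\end{proof}

\end{document}
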